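\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Fractional Fisher information of sums]{Fractional Fisher information of sums: exact range, failure of monotonicity, and Cram\'er's rate function}
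\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exact range of the fractional Fisher information $i_s$, $s\in(0,1)$, on the subset sums of finitely many independent random vectors in $\R^d$ with positive densities and finite $i_s$. The only constraint is a strict and optimized form of the Blachman-Stam inequality. The same is true for finitely many partial sums $S_n$ of an i.i.d.\ sequence. In particular, the best constant in $i_s(S_n)\le C\,i_s(S_m)$, $m\le n$, is $\lfloor n/m\rfloor^{-(2s-1)_+}$. Hence for $\frac12<s<1$ the sequence $n^{2s-1}i_s(S_n)$ need not be monotone, in contrast to the theorem of Artstein, Ball, Barthe and Naor for $s=1$. We prove that for integrable, centred summands with finite $i_s$ this sequence nevertheless converges, and that its limit is the integral of Cram\'er's rate function against the kernel of the fractional Laplacian.
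\end{abstract}

\maketitle

\section{Introduction}

\subsection{The classical Fisher information of sums}
Let $i(X)=\int f\,|(\log f)'|^2\dd x$ denote the Fisher information of a real random variable $X$ with density $f$. The inequality of Stam \cite{Stam} and Blachman \cite{Blachman} says that
\begin{equation}\label{Stam}
\frac1{i(X+Y)}\ge\frac1{i(X)}+\frac1{i(Y)}
\end{equation}
for independent $X$ and $Y$. Let $S_n=X_1+\dots+X_n$ be a sum of independent random variables. If the summands are identically distributed, then \eqref{Stam} gives
\begin{equation}\label{ABBN}
i(S_n)\le\frac mn\,i(S_m)
\end{equation}
whenever $m$ divides $n$. The divisibility condition was removed only in 2004, when Artstein, Ball, Barthe and Naor \cite{ABBN} found the stronger inequality
\begin{equation}\label{leaveone}
\frac{n-1}{i(S_n)}\ge\sum_{j=1}^n\frac1{i(S_n-X_j)}.
\end{equation}
It shows that $n\,i(S_n)=i(S_n/\sqrt n)$ is nonincreasing, and it implies the monotonicity of entropy in the central limit theorem. If the variance and the Fisher information of $X_1$ are finite, the limit is
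\begin{equation}\label{JB}
\lim_{n\to\infty}n\,i(S_n)=\frac1{\operatorname{Var}X_1},
\end{equation}
see Johnson and Barron \cite{JB}.

Madiman and Barron \cite{MB} extended \eqref{leaveone} to arbitrary collections of subsets. This leads to the problem of describing \emph{all} values that an information functional can take simultaneously on the sums $\sum_{j\in A}X_j$, $\emptyset\ne A\subset\{1,\dots,n\}$. For the entropy power, this set was introduced by Madiman and Ghassemi \cite{MG} under the name \emph{Stam region}.

\subsection{Fractional Fisher information}
Let $s\in(0,1)$ and $d\in\N$, and let
\[
\nu_s(\mathrm dh)=c(d,s)\,|h|^{-d-2s}\dd h
\]
be the jump measure of $-(-\Delta)^s$ on $\R^d$. With $\Upsilon(r)=e^r-1-r$, the \emph{fractional Fisher information} of a positive integrable function $f$ is
\begin{equation}\label{defis}
i_s(f)=\int_{\R^d}\int_{\R^d}f(x)\,\Upsilon\big(\log f(x+h)-\log f(x)\big)\dd x\,\nu_s(\mathrm dh).
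\end{equation}
This is the rate at which the fractional heat flow dissipates entropy. We refer to Merz and Zacher \cite{MZ} for its history and for a general framework. A probability density $f$ is called \emph{admissible} if it is positive and $i_s(f)<\infty$. We apply the same terminology and notation to a random vector with density $f$.

Merz and Zacher \cite[Theorem 5.1]{MZ} proved the Blachman-Stam inequality (BSI)
\begin{equation}\label{MZBSI}
i_s\big(\sqrt\lambda\,X+\sqrt{1-\lambda}\,Y\big)\le\lambda^s\,i_s(X)+(1-\lambda)^s\,i_s(Y),\qquad\lambda\in(0,1),
\end{equation}
for independent admissible $X,Y$. They also showed that the classical inequality is recovered as $s\to1$, and proposed \eqref{MZBSI} as a tool for central limit theorems.

To bring \eqref{MZBSI} into the shape of \eqref{Stam}, we introduce the length scale and the exponent
\begin{equation}\label{sigma}
\sigma_s(X)=i_s(X)^{-\frac1{2s}},\qquad
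q=\begin{cases}\frac{2s}{2s-1},&s>\frac12,\\ \infty,&s\le\frac12,\end{cases}
\end{equation}
and write $|\cdot|_r$ for the $\ell^r$-norm. Rescaling $X,Y$ and optimizing in $\lambda$ turns \eqref{MZBSI} into
\begin{equation}\label{qStam}
\sigma_s(X+Y)\ge\big|\big(\sigma_s(X),\sigma_s(Y)\big)\big|_q.
\end{equation}
For $s>\frac12$ this says that $i_s^{-1/(2s-1)}$ is superadditive. In this form the inequality goes back to Fahs and Abou-Faycal \cite{FA}, who define their functional as the derivative of entropy under a stable perturbation. For $s\le\frac12$ it says only that convolution does not increase $i_s$. A different functional with the same name, built from a fractional score relative to a stable law, was introduced by Toscani \cite{Toscani} and is monotone along normalized sums.

In the classical case, \eqref{Stam} is only the first of many inequalities. This raises the question that we answer here.
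\begin{quote}
\emph{Which relations, other than \eqref{qStam}, hold between the fractional Fisher informations of sums of independent random vectors?}
\end{quote}
The first candidate is the analogue of \eqref{ABBN}, namely that $n^{2s-1}i_s(S_n)$ is nonincreasing for i.i.d.\ summands. It holds for $s\le\frac12$ by \eqref{qStam} and for $s=1$ by \cite{ABBN}. For the values in between, \eqref{qStam} gives it along the powers of two.

\subsection{Main results}
Our first main result, Theorem \ref{ThmRange}, states that there are no other relations among finitely many sums. The inequality \eqref{qStam} is always strict, and all positive numbers obeying the strict inequalities are attained. For example, let $s>\frac12$ and let $v$ be a positive function on the nonempty subsets of $\{1,\dots,n\}$. Then there are independent admissible $X_1,\dots,X_n$ in $\R^d$ with
\[
i_s\Big(\sum_{j\in A}X_j\Big)^{-\frac1{2s-1}}=v(A)\quad\text{for all }A
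\]
if and only if $v(A\cup B)>v(A)+v(B)$ for all disjoint $A,B$. The theorem identifies the Stam region of $i_s$ for all $n$, all $d$ and all $s\in(0,1)$, and it also allows repeated and identically distributed summands. Theorem \ref{ThmForms} is the corresponding statement for finitely many linear combinations $\sum_ja_jX_j$ of independent random vectors whose laws may differ. There, scaling is the only additional constraint.

For i.i.d.\ admissible summands and $m\le n$ we deduce in Corollary \ref{CorFloor} that
\begin{equation}\label{floor}
\sup\frac{i_s(S_n)}{i_s(S_m)}=\Big\lfloor\frac nm\Big\rfloor^{-(2s-1)_+}.
\end{equation}
Thus the candidate above is false for every $s\in(\frac12,1)$ and in every dimension. For instance, the best constant for $(m,n)=(2,3)$ equals $1$ for all $s<1$, whereas it equals $\frac23$ for $s=1$. Unlike the BSI, the inequality \eqref{leaveone} with $n\ge3$ is therefore not the limit of fractional inequalities with convergent constants.

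Our second main result, Theorem \ref{ThmCramer}, shows that \eqref{JB} does have a nonlocal version. If $X_1,X_2,\dots$ are i.i.d., admissible, integrable and centred, then
\begin{equation}\label{introlimit}
\lim_{n\to\infty}n^{2s-1}i_s(S_n)=\int_{\R^d}\Lambda^*(h)\,\nu_s(\mathrm dh),
\end{equation}
where $\Lambda^*$ is the rate function in Cram\'er's large deviation theorem. Formally, the right-hand side is $-(-\Delta)^s\Lambda^*(0)$, while that of \eqref{JB} is $(\Lambda^*)''(0)$. We prove the theorem for arbitrary translation invariant kernels.

The proof of the first result exploits the sensitivity of $i_s$ to tails. If a density decays like $\exp(-c|x|^p)$ with $p$ slightly below $2s$, then $i_s$ is essentially proportional to $c$. In a mixture of such densities with a common centre, it is thus the widest component that determines $i_s$, regardless of its weight. We give each summand rare components at distant positions, chosen to cancel only in prescribed combinations. A fixed point argument then turns approximate values into exact ones.

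Two ingredients have earlier sources. Powers slightly below $2s$ were used by Spener, Weber and Zacher \cite{SWZ} to disprove curvature-dimension inequalities for $(-\Delta)^s$, and prescribing additive relations by means of generic points is a familiar device in additive combinatorics. We also mention a related negative result: the analogue of \eqref{ABBN} for volumes of Minkowski averages fails in high dimensions \cite{FMMZ}.

Section \ref{Sec2} contains the strict form of \eqref{qStam}. In Section \ref{Sec3} we compute $i_s$ asymptotically for the mixtures just described, and in Section \ref{Sec4} we determine the range. The limit \eqref{introlimit} is the subject of Section \ref{Sec5}. Two estimates for convolutions are deferred to the appendix.

\section{The strict Blachman-Stam inequality}\label{Sec2}

For probability densities $f,\tilde f$ we denote by $H(f|\tilde f)=\int f\log(f/\tilde f)\dd x\in[0,\infty]$ the relative entropy. For a positive integrable function $f$ and $h\in\R^d$ we set
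\begin{equation}\label{defD}
D_f(h)=\int_{\R^d}f(x)\,\Upsilon\Big(\log\frac{f(x+h)}{f(x)}\Big)\dd x=\int_{\R^d}f(x)\log\frac{f(x)}{f(x+h)}\dd x.
\end{equation}
The two integrals agree because $f$ and $f(\cdot+h)$ have the same mass. Thus
\[
i_s(f)=\int_{\R^d}D_f(h)\,\nu_s(\mathrm dh).
\]
A positive integrable function cannot be periodic, so $D_f(h)>0$ for $h\ne0$, and $i_s(f)>0$. The function $(a,b)\mapsto a\log(a/b)$ is convex and homogeneous of degree one, which gives
\begin{equation}\label{subadd}
D_{cf}=c\,D_f\quad(c>0),\qquad D_{f+g}\le D_f+D_g.
\end{equation}
Moreover, $D_f$ does not change if $f$ is translated, and for $t\neq0$ we have
\begin{equation}\label{scaling}
D_{tX}(h)=D_X(h/t),\quad\int_{\R^d}D_X(th)\,\nu_s(\mathrm dh)=|t|^{2s}i_s(X),\quad\sigma_s(tX)=|t|\,\sigma_s(X).
\end{equation}

The next lemma is the standard data processing inequality. Its use for Fisher information inequalities is due to Zamir \cite{Zamir}. We recall the proof because we need the case of equality.

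\begin{lemma}\label{LemDP}
For probability densities $f,g,\tilde f,\tilde g$ on $\R^d$,
\[
H(f*g\,|\,\tilde f*\tilde g)\le H(f|\tilde f)+H(g|\tilde g).
\]
If all four densities are positive and the two sides are finite and equal, then $\tilde f(x)\tilde g(y)/(f(x)g(y))$ coincides almost everywhere with a function of $x+y$.
\end{lemma}

\begin{proof}
Let $X,Y$ be independent with densities $f,g$, and put $R=\tilde f(X)\tilde g(Y)/(f(X)g(Y))$. Then
\[
\E[R\,|\,X+Y]\le\frac{\tilde f*\tilde g}{f*g}(X+Y).
\]
By Jensen's inequality,
\[
H(f*g\,|\,\tilde f*\tilde g)\le\E\big[-\log\E[R\,|\,X+Y]\big]\le\E[-\log R]=H(f|\tilde f)+H(g|\tilde g).
\]
Since $-\log$ is strictly convex, equality with finite values forces $R=\E[R\,|\,X+Y]$ almost surely.
\end{proof}

\begin{theorem}\label{ThmStrict}
Let $s\in(0,1)$ and let $X,Y$ be independent and admissible. Then $X+Y$ is admissible and
\[
\sigma_s(X+Y)>\big|\big(\sigma_s(X),\sigma_s(Y)\big)\big|_q.
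\]
\end{theorem}

\begin{proof}
Let $f,g$ be the densities of $X,Y$, and let $\lambda\in[0,1]$. Lemma \ref{LemDP} gives
\begin{equation}\label{pointBSI}
D_{X+Y}(h)\le D_X(\lambda h)+D_Y((1-\lambda)h),\qquad h\in\R^d.
\end{equation}
By \eqref{scaling}, it follows that
\begin{equation}\label{lambdaBSI}
i_s(X+Y)\le\lambda^{2s}i_s(X)+(1-\lambda)^{2s}i_s(Y).
\end{equation}
We may assume that $\sigma_s(X)\ge\sigma_s(Y)$. Take $\lambda=1$ if $s\le\frac12$, and $\lambda=\sigma_s(X)^q/(\sigma_s(X)^q+\sigma_s(Y)^q)$ if $s>\frac12$. In both cases the right-hand side of \eqref{lambdaBSI} equals $|(\sigma_s(X),\sigma_s(Y))|_q^{-2s}$. It remains to exclude equality for this $\lambda$.

Suppose that equality holds. Then for almost every $h\ne0$ the two sides of \eqref{pointBSI} are finite and equal. Fix such an $h$, and put $k=\lambda h$ and
\[
\varphi(x)=\log\frac{f(x+k)}{f(x)},\qquad\psi(y)=\log\frac{g(y+(1-\lambda)h)}{g(y)}.
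\]
By Lemma \ref{LemDP}, $\varphi(x)+\psi(y)$ is almost everywhere a function of $x+y$. Consequently, for every $z\in\R^d$,
\begin{equation}\label{pexider}
\varphi(x+z)-\varphi(x)=\psi(y)-\psi(y-z)\quad\text{for almost all }(x,y).
\end{equation}

If $s\le\frac12$, then $\psi=0$, so $\varphi$ is almost everywhere constant. The constant is zero, because $f(\cdot+k)$ has mass one. This contradicts $D_f(k)>0$.

If $s>\frac12$, then \eqref{pexider} with $z=k$ shows that $\varphi(\cdot+k)-\varphi$ equals a constant $c$ almost everywhere. Hence, for $j\in\N$,
\[
\log\frac{f(x+jk)}{f(x)}=j\varphi(x)+\binom j2c\quad\text{a.e.},\qquad D_f(jk)=jD_f(k)-\binom j2c.
\]
Eliminating $c$, we find $D_f(4k)+8D_f(k)=6D_f(2k)$ for almost every $k$. We integrate this identity with respect to $\nu_s$ and use \eqref{scaling}. With $t=2^{2s}$ the result is
\[
(t-2)(t-4)\,i_s(f)=0,
\]
which is impossible since $2<t<4$ and $0<i_s(f)<\infty$.
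\end{proof}

\section{Mixtures with nearly critical tails}\label{Sec3}

For $p\in[s,2s]$ consider the probability density
\[
g_p(x)=c_p\exp\big(-\langle x\rangle^p\big),\qquad\langle x\rangle=(1+|x|^2)^{1/2},\quad x\in\R^d.
\]
Let $Z_1,Z_2,\dots$ be independent with density $g_p$. For $b\in(0,\infty)^N$ we denote by $g_{p,b}$ the density of $b_1Z_1+\dots+b_NZ_N$. It is a positive Schwartz function. Put
\[
m_p(b)=|b|_{p^*}^{-p},\qquad p^*=\begin{cases}\frac p{p-1},&p>1,\\ \infty,&p\le1.\end{cases}
\]
The function $(p,b)\mapsto m_p(b)$ is positive and continuous, and $m_{2s}(b)=|b|_q^{-2s}$.

We will use the following elementary inequality. For $\eps\in(0,1]$, $0<p\le2$ and $x,y\in\R^d$,
\begin{equation}\label{elem}
\big||x+y|^p-|x|^p\big|\le\eps|x|^p+(1+3/\eps)^2|y|^p.
\end{equation}
Indeed, the first term on the right suffices if $|y|\le\eps|x|/3$, and the second suffices otherwise.

The next lemma, proved in the appendix, identifies $m_p(b)$ as the tail coefficient of $g_{p,b}$.

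\begin{lemma}\label{LemTail}
Let $N\in\N$ and let $K\subset(0,\infty)$ be compact. For fixed $p$ and $x$, the value $g_{p,b}(x)$ is continuous in $b$. For every $\eps>0$ there is $C_\eps$ such that
\[
\big|\log g_{p,b}(x)+m_p(b)|x|^p\big|\le\eps|x|^p+C_\eps
\]
for all $x\in\R^d$, $p\in[s,2s]$ and $b\in K^N$.
\end{lemma}

Now fix $N$ and $K$ as in the lemma, a unit vector $\xi\in\R^d$, a finite set $\Omega$, a map $\ell:\Omega\to\R$, and weights $\pi_\omega>0$ with $\sum_{\omega\in\Omega}\pi_\omega=1$. For $p\in[s,2s)$, $L>0$ and $\bb=(b_\omega)_{\omega\in\Omega}$ in the compact set $\cK=(K^N)^\Omega$, define
\begin{equation}\label{mixture}
F(x)=\sum_{\omega\in\Omega}\pi_\omega\,g_{p,b_\omega}\big(x-L\ell(\omega)\xi\big)
\end{equation}
and
\begin{equation}\label{defM}
\cM(\bb)=\sum_{\omega\in\Omega}\pi_\omega\Big(\max\big\{|b_{\omega'}|_q:\ \ell(\omega')=\ell(\omega)\big\}\Big)^{-2s}.
\end{equation}
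Finally, let $\kappa=c(d,s)\,|\mathbb S^{d-1}|$, so that $\int_{|h|>1}|h|^p\,\nu_s(\mathrm dh)=\kappa/(2s-p)$.

\begin{proposition}\label{PropMix}
For fixed $p\in[s,2s)$ and $L>0$, the quantity $i_s(F)$ is finite and continuous in $\bb\in\cK$. Moreover,
\[
\lim_{p\uparrow2s}\ \limsup_{L\to\infty}\ \sup_{\bb\in\cK}\Big|\frac{2s-p}\kappa\,i_s(F)-\cM(\bb)\Big|=0.
\]
\end{proposition}

\begin{proof}
We group the components according to their position. For $y\in\ell(\Omega)$ let
\[
F_y=\sum_{\ell(\omega)=y}\pi_\omega\,g_{p,b_\omega},\qquad\pi(y)=\sum_{\ell(\omega)=y}\pi_\omega,\qquad\text{so that}\quad F=\sum_yF_y(\cdot-Ly\xi).
\]

\emph{Step 1: a single position.} Fix $y$, and put $f=F_y/\pi(y)$ and $m=\min\{m_p(b_\omega):\ell(\omega)=y\}$. In this step all constants are independent of $p\in[s,2s)$ and $\bb\in\cK$, and $C$ is also independent of $\eps\in(0,1]$. Note that $C^{-1}\le m\le C$.

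The density $f$ is at most the maximum of the $g_{p,b_\omega}$ with $\ell(\omega)=y$, and at least $\pi_\omega g_{p,b_\omega}$ for each such $\omega$. Lemma \ref{LemTail} therefore yields
\[
\big|\log f(x)+m|x|^p\big|\le\eps|x|^p+C_\eps.
\]
If $Y$ has density $f$, it follows that $\E|Y|^p+\E|\log f(Y)|\le C$. Since $D_f(h)=\E\log f(Y)-\E\log f(Y+h)$, we obtain with the help of \eqref{elem}
\begin{equation}\label{large}
\big|D_f(h)-m|h|^p\big|\le C\eps|h|^p+C_\eps,\qquad h\in\R^d.
\end{equation}

For small $h$ we use the concavity of $t\mapsto t^{p/2}$, which gives
\[
\langle z+h\rangle^p-\langle z\rangle^p\le\tfrac p2\,\langle z\rangle^{p-2}\big(2z\cdot h+|h|^2\big).
\]
As $g_p$ is even, integration against $g_p(z)$ shows that $D_{g_p}(h)\le|h|^2$. By Lemma \ref{LemDP} and \eqref{scaling}, $D_{g_{p,b}}(h)\le D_{g_p}(h/b_1)$. Hence \eqref{subadd} implies
\begin{equation}\label{small}
D_f(h)\le C|h|^2,\qquad h\in\R^d.
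\end{equation}

We apply \eqref{small} for $|h|\le1$ and \eqref{large} for $|h|>1$, and arrive at
\[
\Big|\frac{2s-p}\kappa\,i_s(f)-m\Big|\le C\eps+C_\eps(2s-p).
\]
Now multiply by $\pi(y)$ and sum over $y$. Since $m_p(b)\to|b|_q^{-2s}$ uniformly on $K^N$ as $p\uparrow2s$, we conclude that
\begin{equation}\label{step1}
\lim_{p\uparrow2s}\ \sup_{\bb\in\cK}\Big|\frac{2s-p}\kappa\sum_yi_s(F_y)-\cM(\bb)\Big|=0.
\end{equation}

\emph{Step 2: continuity.} From now on $p<2s$ is fixed. By \eqref{subadd}, \eqref{large} and \eqref{small},
\begin{equation}\label{dom}
D_F(h)\le\sum_yD_{F_y}(h)\le C\min\{|h|^2,|h|^p\},
\end{equation}
and the right-hand side is $\nu_s$-integrable. Thus $i_s(F)<\infty$.

For fixed $L$ and $h$, Lemma \ref{LemTail} provides $C'$, independent of $\bb$, such that $F(x)$ and $F(x+h)$ lie between $e^{-C'(1+|x|^p)}$ and $C'e^{-|x|^p/C'}$. By dominated convergence in the second integral of \eqref{defD}, $D_F(h)$ is continuous in $\bb$. In view of \eqref{dom}, so is $i_s(F)$. The same argument applies to each $i_s(F_y)$.

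\emph{Step 3: separation of the positions.} We claim that
\begin{equation}\label{step3}
\lim_{L\to\infty}\ \sup_{\bb\in\cK}\Big|i_s(F)-\sum_yi_s(F_y)\Big|=0.
\end{equation}
Let $L_k\to\infty$ and $\bb_k\to\bb$, and denote the corresponding functions by $F^k$ and $F_y^k$. By the compactness of $\cK$ and Step 2, it suffices to show that $i_s(F^k)\to\sum_yi_s(F_y)$.

From \eqref{dom} and Step 2 we get
\[
\limsup_{k\to\infty}i_s(F^k)\le\lim_{k\to\infty}\sum_yi_s(F_y^k)=\sum_yi_s(F_y).
\]
On the other hand, Lemma \ref{LemTail} shows that $F^k(x+L_ky\xi)\to F_y(x)$ for all $x\in\R^d$ and $y\in\ell(\Omega)$. Given $R>0$, the balls $B_R(L_ky\xi)$ are pairwise disjoint for large $k$. The integrand in \eqref{defis} is nonnegative, so Fatou's lemma gives
\[
\liminf_{k\to\infty}i_s(F^k)\ge\sum_y\int_{\R^d}\int_{B_R(0)}F_y(x)\,\Upsilon\Big(\log\frac{F_y(x+h)}{F_y(x)}\Big)\dd x\,\nu_s(\mathrm dh).
\]
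Letting $R\to\infty$ proves \eqref{step3}. Together with \eqref{step1}, this yields the assertion.
\end{proof}

The maximum in \eqref{defM} ignores the weights. The following example shows how this can be used.

\begin{example}\label{ExThree}
For small $\eta,\delta>0$ consider the even density
\[
f=(1-2\eta)\,g_{p,\delta}+\eta\,g_{p,1}(\cdot-L\xi)+\eta\,g_{p,1}(\cdot+L\xi).
\]
Both $f*f$ and $f*f*f$ are of the form \eqref{mixture}, and in both the components at the origin have total weight $1-O(\eta)$. Up to order, these components have $b=(\delta,\delta)$ or $b=(1,1)$ in the first case, and $b=(\delta,\delta,\delta)$ or $b=(1,1,\delta)$ in the second. Three wide components cannot occur, since $\pm1\pm1\pm1\ne0$. If we let $L\to\infty$, $p\uparrow2s$, $\eta\to0$ and $\delta\to0$ in this order, Proposition \ref{PropMix} gives
\[
\frac{i_s(f*f*f)}{i_s(f*f)}\longrightarrow1.
\]
\end{example}

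\section{The range of the fractional Fisher information on sums}\label{Sec4}

For densities $f_1,\dots,f_n$ and a multi-index $\alpha\in\N_0^n\setminus\{0\}$ we write
\[
f^{*\alpha}=f_1^{*\alpha_1}*\dots*f_n^{*\alpha_n},\qquad|\alpha|=\alpha_1+\dots+\alpha_n,
\]
where factors with $\alpha_j=0$ are omitted. We call $\cA\subset\N_0^n\setminus\{0\}$ \emph{hereditary} if it contains the unit vectors $e_1,\dots,e_n$ and if $\alpha\in\cA$ and $0\ne\beta\le\alpha$ imply $\beta\in\cA$. Every finite set of nonzero multi-indices is contained in a finite hereditary one. The choice $\cA=\{0,1\}^n\setminus\{0\}$ corresponds to subset sums. The choice $n=1$, $\cA=\{1,\dots,N\}$ corresponds to partial sums of an i.i.d.\ sequence.

\begin{theorem}\label{ThmRange}
Let $s\in(0,1)$ and $d,n\in\N$, and let $q$ be given by \eqref{sigma}. Let $\cA\subset\N_0^n\setminus\{0\}$ be finite and hereditary. For $\rho:\cA\to(0,\infty)$ the following statements are equivalent.
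\begin{itemize}
\item[(i)] There are admissible densities $f_1,\dots,f_n$ on $\R^d$ with $\sigma_s(f^{*\alpha})=\rho(\alpha)$ for all $\alpha\in\cA$.
\item[(ii)] Whenever $\alpha,\beta,\alpha+\beta\in\cA$, we have $\rho(\alpha+\beta)>|(\rho(\alpha),\rho(\beta))|_q$.
\end{itemize}
In this case, $f_1,\dots,f_n$ can be chosen to be positive Schwartz functions.
\end{theorem}

\begin{proof}
Theorem \ref{ThmStrict} shows that (i) implies (ii). Assume (ii). Since it consists of finitely many strict inequalities, there is $r>0$ such that every $u$ in the cube
\[
Q=\rho+[-r,r]^{\cA}
\]
is positive and satisfies (ii). We construct densities depending on $u\in Q$ whose values $\sigma_s(f^{*\alpha})$ are close to $u(\alpha)$, and then select $u$.

\emph{Step 1: construction.} For each $\beta\in\cA$ take a set $T_\beta$ of $|\beta|$ \emph{tokens}, of which $\beta_j$ have \emph{colour} $j$. Let $T$ be the disjoint union of these sets. The only token in $T_{e_j}$ is called the \emph{base token} of colour $j$.

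We assign a position $\ell(\tau)\in\R$ to each token. Single out one token $\tau_\beta$ in every $T_\beta$. Give the remaining tokens of $T$ positions that are linearly independent over $\mathbb Q$, and define $\ell(\tau_\beta)$ by $\sum_{\tau\in T_\beta}\ell(\tau)=0$. In particular, base tokens have position $0$. For integers $k_\tau$ we have
\[
\sum_{\tau\in T}k_\tau\ell(\tau)=\sum_{\beta\in\cA}\ \sum_{\tau\in T_\beta\setminus\{\tau_\beta\}}(k_\tau-k_{\tau_\beta})\,\ell(\tau),
\]
and therefore
\begin{equation}\label{generic}
\sum_{\tau\in T}k_\tau\ell(\tau)=0\quad\Longleftrightarrow\quad\tau\mapsto k_\tau\text{ is constant on each }T_\beta.
\end{equation}

Given $u\in Q$, we assign to $\tau\in T_\beta$ the width $w(\tau)=|\beta|^{-1/q}u(\beta)$, where $1/\infty=0$. Then
\begin{equation}\label{block}
\big|(w(\tau))_{\tau\in T_\beta}\big|_q=u(\beta).
\end{equation}
All widths lie in a compact set $K\subset(0,\infty)$ that does not depend on $u\in Q$.

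Let $0<\eta<1/|T|$. Every token other than the base tokens receives the weight $\pi_\tau=\eta$. The base tokens receive the weights that make the total weight of each colour equal to one. For $p\in[s,2s)$ and $L>0$ we set
\begin{equation}\label{fj}
f_j=\sum_{\tau\text{ of colour }j}\pi_\tau\,g_{p,w(\tau)}\big(\cdot-L\ell(\tau)\xi\big),\qquad j=1,\dots,n.
\end{equation}

\emph{Step 2: the components at the origin.} Let $\alpha\in\cA$ and $N=|\alpha|$. Let $\Omega_\alpha$ be the set of words $\omega=(\omega_1,\dots,\omega_N)\in T^N$ in which the first $\alpha_1$ tokens have colour $1$, the next $\alpha_2$ have colour $2$, and so on. Expanding the convolution, we see that $f^{*\alpha}$ is of the form \eqref{mixture} with $\Omega=\Omega_\alpha$ and
\[
\pi_\omega=\prod_{k=1}^N\pi_{\omega_k},\qquad\ell(\omega)=\sum_{k=1}^N\ell(\omega_k),\qquad b_\omega=\big(w(\omega_1),\dots,w(\omega_N)\big).
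\]
We claim that
\begin{equation}\label{maxzero}
\max\big\{|b_\omega|_q:\ \omega\in\Omega_\alpha,\ \ell(\omega)=0\big\}=u(\alpha).
\end{equation}
If $\ell(\omega)=0$, then by \eqref{generic} the word $\omega$ is a rearrangement of complete sets $T_{\beta^1},\dots,T_{\beta^m}$, possibly with repetitions. Counting colours gives $\beta^1+\dots+\beta^m=\alpha$. All partial sums belong to $\cA$, so \eqref{block} and repeated use of (ii) for $u$ yield
\[
|b_\omega|_q=\big|\big(u(\beta^1),\dots,u(\beta^m)\big)\big|_q\le u(\alpha).
\]
Equality holds for a word that lists the tokens of $T_\alpha$. This proves \eqref{maxzero}.

\emph{Step 3: choice of the parameters.} Let $\cM_\alpha(u)$ be the quantity \eqref{defM} associated with $f^{*\alpha}$. The word consisting of base tokens has position $0$, and its weight $\pi_0$ tends to $1$ as $\eta\to0$. By \eqref{maxzero}, it contributes $\pi_0\,u(\alpha)^{-2s}$ to $\cM_\alpha(u)$. All other words together contribute at most $(1-\pi_0)(\min K)^{-2s}$. Hence $\cM_\alpha(u)\to u(\alpha)^{-2s}$ as $\eta\to0$, uniformly in $u\in Q$.

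Let $\delta>0$. We first choose $\eta$ small, then $p$ close to $2s$, and then $L$ large. Since $\cA$ is finite, Proposition \ref{PropMix} allows us to do this in such a way that
\begin{equation}\label{close}
\Big|\frac{2s-p}\kappa\,i_s(f^{*\alpha})-u(\alpha)^{-2s}\Big|\le\delta\qquad\text{for all }\alpha\in\cA,\ u\in Q.
\end{equation}
Put $\theta=(\kappa/(2s-p))^{1/(2s)}$ and $\tilde f_j=\theta^{-d}f_j(\cdot/\theta)$. By \eqref{scaling},
\[
i_s(\tilde f^{*\alpha})=\frac{2s-p}\kappa\,i_s(f^{*\alpha}).
\]
Define $\Phi:Q\to(0,\infty)^{\cA}$ by $\Phi(u)(\alpha)=\sigma_s(\tilde f^{*\alpha})$. This map is continuous by Proposition \ref{PropMix}. If $\delta$ is small enough, depending only on $Q$ and $s$, then \eqref{close} gives $|\Phi(u)-u|_\infty\le r$ on $Q$.

Thus $u\mapsto\rho+u-\Phi(u)$ is a continuous map of $Q$ into itself. By Brouwer's theorem it has a fixed point $u$, and then $\Phi(u)=\rho$. The corresponding densities $\tilde f_1,\dots,\tilde f_n$ are admissible Schwartz functions and satisfy (i).
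\end{proof}

\begin{corollary}\label{CorFloor}
Let $s\in(0,1)$, $d\in\N$ and $1\le m\le n$. Then
\[
\sup_f\frac{i_s(f^{*n})}{i_s(f^{*m})}=\Big\lfloor\frac nm\Big\rfloor^{-(2s-1)_+},
\]
where the supremum is taken over all admissible densities on $\R^d$. If $s>\frac12$ and $m\ge2$, there is an admissible Schwartz density $f$ for which $k\mapsto k^{2s-1}i_s(f^{*k})$ is strictly increasing on $\{m,\dots,2m-1\}$.
\end{corollary}

\begin{proof}
With $j=\lfloor n/m\rfloor$, Theorem \ref{ThmStrict} gives
\[
\sigma_s(f^{*n})\ge\sigma_s(f^{*jm})\ge j^{1/q}\sigma_s(f^{*m}).
\]
Since $2s/q=(2s-1)_+$, this is the upper bound.

For the lower bound we apply Theorem \ref{ThmRange} to a single density, with $\cA=\{1,\dots,2n\}$. If $s\le\frac12$, take $\rho(k)=1+\eps k$ and let $\eps\to0$. If $s>\frac12$, take
\[
\rho(k)^q=\lfloor k/m\rfloor+\eps k^2,
\]
which is strictly superadditive in $k$. We obtain a density with
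\[
i_s(f^{*k})=\big(\lfloor k/m\rfloor+\eps k^2\big)^{1-2s},\qquad k\in\cA,
\]
and again let $\eps\to0$. For $m\le k<2m$ this density satisfies $k^{2s-1}i_s(f^{*k})=(k/(1+\eps k^2))^{2s-1}$, which is strictly increasing if $\eps<(2m)^{-2}$.
\end{proof}

\begin{remark}
(i) For $s>\frac12$ and each $\lambda\in(0,1)$, the right-hand side of \eqref{MZBSI} cannot be multiplied by a constant smaller than one. Indeed, we may prescribe the values $\lambda$, $1-\lambda$ and $1+\eps$ for $\sigma_s^q$ at $\sqrt\lambda X$, at $\sqrt{1-\lambda}\,Y$ and at their sum. The two sides of \eqref{MZBSI} then equal $(1+\eps)^{1-2s}$ and $1$.

(ii) For isotropic $2s$-stable summands, scaling gives $i_s(S_n)=i_s(X_1)/n$. By Corollary \ref{CorFloor}, no bound $i_s(S_n)\le C\,i_s(X_1)/n$ holds for all $n$ and all admissible laws.
\end{remark}

The inequality \eqref{MZBSI} involves coefficients, and one might hope for further relations between sums of the same random vectors with different coefficients. The next theorem rules this out. For $a\in\R^n$ we write $a\cdot X=\sum_ja_jX_j$ and $\supp a=\{j:a_j\ne0\}$. A \emph{restriction} of $a$ is a vector obtained by replacing some of its coordinates by zero.

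\begin{theorem}\label{ThmForms}
Let $s\in(0,1)$ and $d,n\in\N$. Let $\cA\subset\R^n\setminus\{0\}$ be a finite set that contains $e_1,\dots,e_n$ and all nonzero restrictions of its elements. For $\rho:\cA\to(0,\infty)$ the following statements are equivalent.
\begin{itemize}
\item[(i)] There are independent admissible random vectors $X_1,\dots,X_n$ in $\R^d$ with $\sigma_s(a\cdot X)=\rho(a)$ for all $a\in\cA$.
\item[(ii)] We have $\rho(ta)=|t|\rho(a)$ whenever $a,ta\in\cA$. Moreover, $\rho(a+a')>|(\rho(a),\rho(a'))|_q$ whenever $a,a',a+a'\in\cA$ and $a,a'$ have disjoint supports.
\end{itemize}
\end{theorem}

\begin{proof}
That (i) implies (ii) follows from \eqref{scaling} and Theorem \ref{ThmStrict}. Assume (ii). Choose $\cA_0\subset\cA$ containing $e_1,\dots,e_n$ and exactly one element of each line through the origin that meets $\cA$. We extend functions on $\cA_0$ to $\cA$ by the rule $u(ta)=|t|u(a)$. For small $r>0$, every $u$ in $Q=\rho|_{\cA_0}+[-r,r]^{\cA_0}$ is then positive and satisfies (ii). By \eqref{scaling}, it suffices to realize $\rho$ on $\cA_0$.

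The tokens are now the pairs $(a,j)$ with $a\in\cA_0$ and $j\in\supp a$. The token $(a,j)$ has colour $j$, width $u(a)/|a|_q$ and position $\ell^a_j$, where $\ell^a$ will be chosen in
\[
V_a=\{y\in\R^n:\ \supp y\subset\supp a,\ a\cdot y=0\}.
\]
The base tokens $(e_j,j)$ have position $0$, since $V_{e_j}=\{0\}$. We choose the weights as before and let $X_1,\dots,X_n$ be independent with the densities \eqref{fj}.

Let $c\in\cA_0$. As $g_p$ is even, the density of $c\cdot X$ is of the form \eqref{mixture}. Here a word $\omega$ assigns a token $(a(j),j)$ to each $j\in\supp c$, and
\[
b_\omega=\Big(|c_j|\,\frac{u(a(j))}{|a(j)|_q}\Big)_{j\in\supp c},\qquad\ell(\omega)=\sum_{a\in\cA_0}c^a\cdot\ell^a,
\]
where $c^a$ is the restriction of $c$ to $\{j\in\supp c:a(j)=a\}$.

We regard $\ell(\omega)$ as a linear functional of $(\ell^a)_a\in\prod_aV_a$. Since $\supp c^a\subset\supp a$, this functional vanishes identically if and only if $c^a\in\R a$ for all $a$. There are only finitely many pairs $(c,\omega)$, so we can choose $(\ell^a)_a$ outside the kernels of all the nonzero functionals.

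With this choice, $\ell(\omega)=0$ implies that each $c^a$ is a multiple of $a$. If $c^a\ne0$, the corresponding block of $b_\omega$ has $\ell^q$-norm $|c^a|_q\,u(a)/|a|_q=u(c^a)$. The nonzero vectors $c^a$ have disjoint supports and sum to $c$. Hence (ii) for $u$ gives $|b_\omega|_q\le u(c)$, with equality for the word $a(j)\equiv c$. This is the analogue of \eqref{maxzero}. Step 3 of the proof of Theorem \ref{ThmRange} now applies without change.
\end{proof}

\begin{remark}
(i) The proofs in Sections \ref{Sec2}--\ref{Sec4} use only that $\nu_s$ has the polar form $r^{-1-2s}\dd r\,\mu(\mathrm d\vartheta)$ with a symmetric measure $\mu$ on $\mathbb S^{d-1}$ of total mass $\kappa\in(0,\infty)$. The results therefore hold for all such kernels. These include the tensorized kernel $k_s\oplus k_s$ on $\R^{2d}$, which defines the lifting of $i_s$ in \cite{MZ}.

(ii) Our densities have several distant peaks. We do not know whether $n^{2s-1}i_s(S_n)$ is nonincreasing for admissible log-concave i.i.d.\ summands and $\frac12<s<1$.
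\end{remark}

\section{Nonlocal Fisher information and Cram\'er's rate function}\label{Sec5}

In this section $\nu$ is any $\sigma$-finite Borel measure on $\R^d$, and
\[
i_\nu(f)=\int_{\R^d}D_f(h)\,\nu(\mathrm dh)
\]
is the nonlocal Fisher information of \cite{MZ} for the kernel $k(x,A)=\nu(A-x)$. Let $X,X_1,X_2,\dots$ be i.i.d.\ with a positive density $f$, let $S_n=X_1+\dots+X_n$, and put
\[
\Lambda(\theta)=\log\E e^{\theta\cdot X}\in(-\infty,\infty],\qquad\Lambda^*(x)=\sup_{\theta\in\R^d}\big(\theta\cdot x-\Lambda(\theta)\big)\ge0.
\]
The lower bound in Cram\'er's theorem states that
\begin{equation}\label{Cramer}
\liminf_{n\to\infty}\frac1n\log\Prob\big(|S_n/n-x|<\delta\big)\ge-\Lambda^*(x),\qquad x\in\R^d,\ \delta>0.
\end{equation}
It requires no moment assumption, see \cite[Corollary 6.1.6]{DZ}. We need a version for densities, which is proved in the appendix. For $n\ge2$, we regard $f^{*n}$ as defined at every point by the convolution integral, with values in $(0,\infty]$.

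\begin{lemma}\label{LemLocal}
Let $f$ be a positive probability density on $\R^d$.
\begin{itemize}
\item[(i)] $\Lambda^*$ is finite and continuous on $\R^d$.
\item[(ii)] For every $R>0$ there is $C_R\ge0$ with $f^{*n}(nx)\ge e^{-C_Rn}$ for all $n\ge2$ and $|x|\le R$.
\item[(iii)] If $x_n\to x$, then $\liminf_{n\to\infty}\frac1n\log f^{*n}(nx_n)\ge-\Lambda^*(x)$.
\end{itemize}
\end{lemma}

The lower bound in the next theorem is an integrated form of Kullback's inequality \cite{Kullback}. The limit is in the spirit of Bahadur's exact slopes \cite{Bahadur}.

\begin{theorem}\label{ThmCramer}
Assume that $X$ has a positive density, $\E|X|<\infty$, $\E X=0$ and $i_\nu(X)<\infty$. Then
\[
\lim_{n\to\infty}\frac1n\,i_\nu\Big(\frac{S_n}n\Big)=\inf_{n\in\N}\frac1n\,i_\nu\Big(\frac{S_n}n\Big)=\int_{\R^d}\Lambda^*(h)\,\nu(\mathrm dh).
\]
\end{theorem}

\begin{proof}
We have $D_{S_n/n}(h)=D_{S_n}(nh)\le nD_X(h)$ by \eqref{scaling} and Lemma \ref{LemDP}. By dominated convergence, it suffices to show that for every $h$ with $D_X(h)<\infty$,
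\begin{equation}\label{pointlimit}
\frac1nD_{S_n}(nh)\ge\Lambda^*(h)\quad\text{for all }n,\qquad\limsup_{n\to\infty}\frac1nD_{S_n}(nh)\le\Lambda^*(h).
\end{equation}
Fix such an $h$ and put $\tilde f=f(\cdot+h)$. Then $\tilde f^{*n}=f^{*n}(\cdot+nh)$ and $D_{S_n}(nh)=H(f^{*n}|\tilde f^{*n})$.

Since $\E S_n=0$, Jensen's inequality gives, for every $\theta\in\R^d$,
\begin{align*}
-D_{S_n}(nh)&=\E\log\Big(e^{\theta\cdot S_n}\,\frac{\tilde f^{*n}(S_n)}{f^{*n}(S_n)}\Big)\\
&\le\log\int_{\R^d}e^{\theta\cdot x}\tilde f^{*n}(x)\dd x=n\big(\Lambda(\theta)-\theta\cdot h\big).
\end{align*}
This proves the first part of \eqref{pointlimit}.

For the second part we truncate. Let $G_R=\{x:|x|\le R,\ f(x)\le R\}$, with $R$ so large that $\eps=\Prob(X\notin G_R)$ lies in $(0,1)$. Write
\[
f=(1-\eps)u+\eps v,
\]
where $u$ and $v$ are the normalized restrictions of $f$ to $G_R$ and to its complement. The function $f\log(f/\tilde f)$ is integrable, because $D_X(h)<\infty$ and its negative part is at most $\tilde f$. Hence $H(u|\tilde f)$ and $H(v|\tilde f)$ are finite. Put $a_0=0$ and $a_k=H(u^{*k}|\tilde f^{*k})$. By Lemma \ref{LemDP}, $a_k\le ka_1<\infty$.

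We expand $f^{*n}$ by the binomial theorem. The convexity of relative entropy and Lemma \ref{LemDP} then yield
\begin{align}
D_{S_n}(nh)&\le\sum_{k=0}^n\binom nk(1-\eps)^k\eps^{n-k}\Big(a_k+(n-k)H(v|\tilde f)\Big)\notag\\
&\le\max_{0\le k\le n}a_k+n\eps H(v|\tilde f).\label{binom}
\end{align}

Let $(U_k)$ be a random walk whose steps have density $u$, and let $\mu_R$ be the mean of $u$. Since $u^{*k}\le\|u\|_\infty$, we have
\[
\frac{a_k}k\le\frac{\log\|u\|_\infty}k+\E\Big[-\frac1k\log f^{*k}(U_k+kh)\Big].
\]
Almost surely, $|U_k/k|\le R$ and $U_k/k\to\mu_R$. By Lemma \ref{LemLocal} (ii), the random variable in brackets is at most $C_{R+|h|}$ for $k\ge2$. Fatou's lemma and Lemma \ref{LemLocal} (iii) therefore give $\limsup_ka_k/k\le\Lambda^*(\mu_R+h)$. All $a_k$ are finite and $\Lambda^*\ge0$, so \eqref{binom} implies
\[
\limsup_{n\to\infty}\frac1nD_{S_n}(nh)\le\Lambda^*(\mu_R+h)+\eps H(v|\tilde f).
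\]

Finally, let $R\to\infty$. Then $\eps\to0$, $\mu_R\to0$, and
\[
\eps H(v|\tilde f)=\int_{\R^d\setminus G_R}f\log\frac f{\tilde f}\dd x-\eps\log\eps\longrightarrow0.
\]
The continuity of $\Lambda^*$ now gives the second part of \eqref{pointlimit}.
\end{proof}

\begin{corollary}\label{CorCramer}
Let $s\in(0,1)$ and let $X$ be admissible, integrable and centred. Then
\[
\lim_{n\to\infty}n^{2s-1}i_s(S_n)=c(d,s)\int_{\R^d}\frac{\Lambda^*(h)}{|h|^{d+2s}}\dd h<\infty.
\]
The limit is positive if and only if $\E e^{\theta\cdot X}<\infty$ for some $\theta\ne0$, and this can happen only if $s>\frac12$.
\end{corollary}

\begin{proof}
By \eqref{scaling}, $\frac1ni_s(S_n/n)=n^{2s-1}i_s(S_n)$, so the formula follows from Theorem \ref{ThmCramer}. If $\Lambda(\theta)=\infty$ for all $\theta\ne0$, then $\Lambda^*\equiv0$. Otherwise $\Lambda^*(h)\ge(\theta\cdot h-\Lambda(\theta))_+$ for some $\theta\ne0$ with $\Lambda(\theta)<\infty$. The $\nu_s$-integral of this lower bound is positive, and it is infinite if $s\le\frac12$.
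\end{proof}

\begin{remark}
(i) For $s>\frac12$, the decay rate $n^{1-2s}$ supplied by the BSI is thus the exact rate for every admissible integrable law with an exponential moment, such as $g_p$ with $1\le p<2s$. For these laws $i_s(S_n/\sqrt n)$ diverges like $n^{1-s}$.

(ii) In contrast to the constants \eqref{floor}, the limit behaves well as $s\to1$. Suppose that the hypotheses of Corollary \ref{CorCramer} hold for some $s_0$ and that $\Lambda$ is finite near the origin. Let $\Sigma$ be the covariance matrix of $X$. Then $\Lambda^*(h)=\frac12h\cdot\Sigma^{-1}h+O(|h|^3)$ for $|h|\le1$, and $\int_{|h|>1}\Lambda^*(h)|h|^{-d-2s}\dd h$ is bounded for $s\ge s_0$. Since $\kappa/(1-s)\to4d$ as $s\to1$, see \cite[Corollary 4.2]{DPV}, we obtain
\[
\int_{\R^d}\Lambda^*\dd\nu_s=\frac{\kappa}{4d(1-s)}\operatorname{tr}\Sigma^{-1}+O(1-s)\longrightarrow\operatorname{tr}\Sigma^{-1},
\]
in agreement with \eqref{JB}.
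\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{LemTail}}
We first check that
\begin{equation}\label{holder}
\min\Big\{\sum_{j=1}^N|z_j|^p:\ z_j\in\R^d,\ \sum_{j=1}^Nb_jz_j=x\Big\}=m_p(b)\,|x|^p.
\end{equation}
We have $|x|\le\sum_jb_j|z_j|\le|b|_{p^*}(\sum_j|z_j|^p)^{1/p}$. This is H\"older's inequality if $p>1$, and it follows from $\sum_j|z_j|\le(\sum_j|z_j|^p)^{1/p}$ if $p\le1$. For $p>1$, equality holds for $z_j=b_j^{p^*-1}|b|_{p^*}^{-p^*}x$. For $p\le1$, it holds if $z_j=x/b_j$ for one index with maximal $b_j$ and all other $z_j$ vanish.

With $z_N=(x-\sum_{j<N}b_jz_j)/b_N$ we can write
\begin{equation}\label{gint}
g_{p,b}(x)=c_p^N\,b_N^{-d}\int_{(\R^d)^{N-1}}\exp\Big(-\sum_{j=1}^N\langle z_j\rangle^p\Big)\dd z_1\cdots\mathrm dz_{N-1},
\end{equation}
where there is no integration if $N=1$. Continuity in $b$ follows by dominated convergence. The factor $c_p^Nb_N^{-d}$ is bounded above and below by positive constants for $p\in[s,2s]$ and $b\in K^N$. We also have $|z|^p\le\langle z\rangle^p\le1+|z|^p$.

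Let $\eps\in(0,1)$. By \eqref{holder},
\[
\sum_{j=1}^N\langle z_j\rangle^p\ge(1-\eps)\,m_p(b)|x|^p+\eps\sum_{j<N}|z_j|^p.
\]
Inserting this into \eqref{gint} gives $\log g_{p,b}(x)\le-(1-\eps)m_p(b)|x|^p+C_\eps$.

For the opposite bound, let $(z_j^*)$ be a minimizer in \eqref{holder}, and restrict the integral in \eqref{gint} to the set where $|z_j-z_j^*|\le1$ for all $j<N$. On this set $|z_N-z_N^*|\le N\max K/\min K$. Hence \eqref{elem} yields
\[
\sum_{j=1}^N\langle z_j\rangle^p\le(1+\eps)\,m_p(b)|x|^p+C_\eps,
\]
and so $\log g_{p,b}(x)\ge-(1+\eps)m_p(b)|x|^p-C_\eps$. Since $m_p(b)$ is bounded on $[s,2s]\times K^N$, the lemma follows after renaming $\eps$. \qed

\subsection{Proof of Lemma \ref{LemLocal}}
For $j=2,3$, the function $f^{*j}$ dominates $(\min\{f,1\})^{*j}$, which is continuous and positive. Thus $f^{*2}$ and $f^{*3}$ are bounded below by positive constants on compact sets.

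(i) Let $x\in\R^d$, and let $f^{*2}\ge c>0$ on $B_1(2x)$. By Jensen's inequality,
\[
2\Lambda(\theta)\ge\log\int_{B_1(2x)}c\,e^{\theta\cdot y}\dd y\ge2\theta\cdot x+\log\big(c\,|B_1(0)|\big).
\]
Hence $\Lambda^*(x)<\infty$. A finite convex function on $\R^d$ is continuous.

(ii) Write $n=n_1+\dots+n_m$ with $n_j\in\{2,3\}$. With $y_0=y_m=0$ we have
\[
f^{*n}(nx)=\int_{(\R^d)^{m-1}}\prod_{j=1}^mf^{*n_j}(n_jx+y_j-y_{j-1})\dd y_1\cdots\mathrm dy_{m-1}.
\]
Let $c\in(0,1]$ be a lower bound for $f^{*2}$ and $f^{*3}$ on the closed ball of radius $3R+\sqrt d$ about the origin. Restricting each $y_j$ to $[0,1]^d$ gives $f^{*n}(nx)\ge c^m\ge c^n$ for $|x|\le R$.

(iii) Let $\delta\in(0,1)$, $k=\lceil\delta n\rceil$ and $m=n-k$. Take $n$ so large that $k\ge2$, $m\ge1$ and $|x_n-x|\le\delta$. On the event $|S_m/m-x|<\delta$ we have
\[
|nx_n-S_m|\le n|x_n-x|+k|x|+m\delta\le k(|x|+2).
\]
By (ii) with $R=|x|+2$,
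\[
f^{*n}(nx_n)=\E f^{*k}(nx_n-S_m)\ge e^{-C_Rk}\,\Prob\big(|S_m/m-x|<\delta\big).
\]
Together with \eqref{Cramer}, this shows that
\[
\liminf_{n\to\infty}\frac1n\log f^{*n}(nx_n)\ge-C_R\delta-(1-\delta)\Lambda^*(x).
\]
The assertion follows by letting $\delta\to0$. \qed

\end{document}
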